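# Maximal Correlation Functions: Hermite, Laguerre, and Jacobi from One Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Gaussian–Gaussian, Poisson–gamma, and binomial–beta models, the conditional expectation operator has orthonormal polynomial singular vectors. We prove this known theorem, including its singular values, by one argument that covers all three models. The argument replaces the usual calculations of conditional moments of every order with one integration by parts and the mean of the likelihood.

## I. Introduction

The Hermite, Laguerre, and Jacobi polynomials tend to appear together, and Bayesian statistics supplies an example. Draw a parameter $X$ from a Gaussian, gamma, or beta prior, and observe $Y$ through a Gaussian, Poisson, or binomial likelihood, respectively. The right singular vectors of the operator $\mathbb{E}[\,\cdot\,|Y]$ are then Hermite, Laguerre, or Jacobi polynomials, and the left singular vectors are Hermite, Meixner, or Hahn polynomials. This is the main result of [Makur, n.d.], stated there as Theorems 2, 4, and 5; see also [Makur and Zheng, 2016]. It appears earlier, with the singular values, in [Diaconis et al., 2008], and its history is discussed in [Letac, 2008].

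Both proofs have two stages. A general criterion reduces the theorem to showing that $\mathbb{E}[X^k|Y]$ and $\mathbb{E}[Y^k|X]$ are polynomials of degree $k$. These two sequences of moments are then found for each of the three models. Makur obtains the criterion from the spectral theorem, while the shortest proof known to us, that of Diaconis et al., uses a few lines of orthogonality. Both proofs need all six sequences of moments.

Our simplification removes these six calculations. Integration by parts shows that conditioning on $Y$ turns a first order differential operator into multiplication by $Y$. Since $\mathbb{E}[Y|X]$ is linear, the same identity also gives the adjoint of that operator. The theorem follows by comparing leading coefficients. We evaluate no posterior integral and no higher moment of the likelihood, and the finite alphabet of the binomial model needs no separate criterion.

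The ingredients have precedents. Our integration by parts is a Stein identity for the posterior. Its simplest instance gives the linear posterior mean of [Diaconis and Ylvisaker, 1979]. The closest use we know is in [Kovchegov and Yıldız, 2014, Section 2], where it is iterated to show that conditional expectations of classical polynomials are polynomials. The adjoint operator is the one in the classical moment recursion for exponential families. Unified treatments of moments and orthogonal polynomials for these families appear in [Morris, 1982], [Morris, 1983], and [Walter and Hamedani, 1991]. Our contribution is to deduce orthogonality and the singular values from the posterior identity and a single conditional mean.

Sections II and III fix notation, and Section IV proves the theorem. The general criterion, Theorem 3 of [Makur, n.d.], is not used there, but we prove it in Section V for completeness. That proof is shorter than Makur's, but it is the classical argument, and we do not claim to improve on it.

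## II. Maximal Correlation Functions

Let $X$ and $Y$ be real random variables with laws $\mathbb{P}_X$ and $\mathbb{P}_Y$. We write $\langle\cdot,\cdot\rangle_X$ and $\langle\cdot,\cdot\rangle_Y$ for the inner products of $\mathcal{L}^2(\mathbb{P}_X)$ and $\mathcal{L}^2(\mathbb{P}_Y)$, and $\mathbb{N}=\{0,1,2,\dots\}$. The *conditional expectation operator*

$$C:\mathcal{L}^2(\mathbb{P}_X)\to\mathcal{L}^2(\mathbb{P}_Y),\qquad (Cf)(y)\triangleq\mathbb{E}[f(X)\,|\,Y=y]$$

is a contraction by Jensen's inequality. Its adjoint is $(C^*g)(x)=\mathbb{E}[g(Y)|X=x]$.

**Definition 1** (Maximal Correlation [Rényi, 1959])**.** The *maximal correlation* $\rho_{\max}(X;Y)$ is the supremum of $\mathbb{E}[f(X)g(Y)]=\langle Cf,g\rangle_Y$ over all $f(X)$ and $g(Y)$ with mean zero and variance one.

When $C$ is compact, its singular value decomposition (SVD) begins with the pair of constant functions, and the next singular value is $\rho_{\max}(X;Y)$. Following Makur, we call the nonconstant singular pairs *maximal correlation functions*.

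When all moments are finite, let $p_k$ and $q_k$ be the orthonormal polynomials of degree $k$ for $\mathbb{P}_X$ and $\mathbb{P}_Y$, with positive leading coefficients. If $\mathbb{P}_Y$ has exactly $n+1$ support points, its sequence stops at $q_n$. These polynomials form an orthonormal basis whenever the law has exponentially decaying tails. Appendix A recalls the standard proof.

## III. Natural Exponential Families and Conjugate Priors

Fix $r,\nu,\alpha,\beta>0$ and an integer $n\ge1$. The three models, their standard marginals, and the names of their polynomials are as follows.

| Case | $X$ | $Y$ given $X=x$ | Law of $Y$ | $p_k$ | $q_k$ |
|---|---|---|---|---|---|
| Hermite | $\mathcal{N}(0,r)$ | $\mathcal{N}(x,\nu)$ | $\mathcal{N}(0,r+\nu)$ | Hermite | Hermite |
| Laguerre | gamma, shape $\alpha$, rate $\beta$ | Poisson$(x)$ | negative binomial | Laguerre | Meixner |
| Jacobi | beta$(\alpha,\beta)$ | binomial$(n,x)$ | beta-binomial | Jacobi | Hahn |

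Every marginal here has exponentially decaying tails or bounded support, so $\{p_k\}$ and $\{q_k\}$ are orthonormal bases.

Let $w(x,y)$ be the joint density, where $x$ ranges over $\mathcal{X}=\mathbb{R}$, $(0,\infty)$, or $(0,1)$, respectively. The next table lists $w$ up to a positive factor depending only on $y$. It also defines a polynomial $V$ and constants $a,b,c,\varepsilon$, where $-\varepsilon$ is the coefficient of $x^2$ in $V$.

| Case | $w(x,y)$ | $V(x)$ | $a$ | $b$ | $c$ | $\varepsilon$ |
|---|---|---|---|---|---|---|
| Hermite | $e^{xy/\nu-(1/\nu+1/r)x^2/2}$ | $\nu$ | $0$ | $1+\nu/r$ | $1$ | $0$ |
| Laguerre | $x^{y+\alpha-1}e^{-(\beta+1)x}$ | $x$ | $\alpha$ | $\beta+1$ | $1$ | $0$ |
| Jacobi | $x^{y+\alpha-1}(1-x)^{n-y+\beta-1}$ | $x(1-x)$ | $\alpha$ | $\alpha+\beta+n$ | $n$ | $1$ |

In each row, $0<c<b$ and

$$\frac{\partial}{\partial x}(Vw)=(y+a-bx)\,w,\qquad\qquad \mathbb{E}[Y|X]=cX. \tag{1}$$

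The first identity is one differentiation, and the second is the mean of the likelihood. Moreover, for every possible value $y$ and every polynomial $f$, the function $fw$ is integrable over $\mathcal{X}$, and $Vwf$ tends to zero at both ends of $\mathcal{X}$. At the finite endpoints, this holds because $y+\alpha>0$ and, in the Jacobi case, $n-y+\beta>0$.

## IV. The Hermite, Laguerre, and Jacobi Cases

**Theorem 1** (Hermite, Laguerre, and Jacobi SVD)**.** *In each model of Section III, define $\sigma_k\ge0$ by*

$$\sigma_k^2=\prod_{j=0}^{k-1}\frac{c-j\varepsilon}{b+j\varepsilon},\qquad k\in\mathbb{N}.$$

*Then $C$ is compact and has the SVD*

$$Cp_k=\sigma_kq_k,\qquad \sigma_k\in(0,1],$$

*for all $k\in\mathbb{N}$ in the Hermite and Laguerre cases, and for $0\le k\le n$ in the Jacobi case. In the Jacobi case, $\sigma_k=0$ and $Cp_k=0$ for $k>n$. Furthermore, $\sigma_0=1$, the nonzero $\sigma_k$ strictly decrease, and $\sigma_k\to0$.*

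The proof uses two operators on polynomials in $x$:

$$Af\triangleq cxf+Vf',\qquad\qquad Bf\triangleq(bx-a)f-Vf'.$$

The following lemma lets us transfer questions about the powers of $y$ to these operators.

**Lemma 1** (Transfer Identities)**.** *In each model of Section III, for every polynomial $f$ and every $j\in\mathbb{N}$,*

$$C(B^j1)=y^j,\qquad\qquad\langle Cf,y^j\rangle_Y=\langle f,A^j1\rangle_X. \tag{2}$$

*Proof.* The first part of (1) gives $\partial_x(Vwf)=(yf-Bf)\,w$. Integrate over $\mathcal{X}$, where the boundary terms vanish, and divide by $\int_{\mathcal{X}}w\,dx$. This yields

$$C(Bf)=y\,Cf. \tag{3}$$

Hence $C(B^jf)=y^j\,Cf$, and $f=1$ gives the first identity in (2).

Taking expectations in (3) and using the second part of (1), we get

$$\mathbb{E}[(Bf)(X)]=\mathbb{E}[Yf(X)]=\mathbb{E}[cXf(X)].$$

Apply this to a product $fh$ of polynomials. Since $h\,Bf=B(fh)+Vfh'$, it becomes $\langle Bf,h\rangle_X=\langle f,Ah\rangle_X$. Therefore,

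$$\langle Cf,y^j\rangle_Y=\mathbb{E}\big[(CB^jf)(Y)\big]=\langle B^jf,1\rangle_X=\langle f,A^j1\rangle_X.\qquad\blacksquare$$

*Proof of Theorem 1.* Up to terms of lower degree, $A$ and $B$ send $x^j$ to $(c-j\varepsilon)x^{j+1}$ and $(b+j\varepsilon)x^{j+1}$, respectively. Thus, with dots denoting terms of degree less than $k$,

$$A^k1=c_kx^k+\cdots,\qquad B^k1=b_kx^k+\cdots,$$

where $c_k=\prod_{j<k}(c-j\varepsilon)$ and $b_k=\prod_{j<k}(b+j\varepsilon)>0$.

Write $p_k=\ell x^k+\cdots$ with $\ell>0$, so that $\langle p_k,x^k\rangle_X=1/\ell$. Expanding $p_k$ in the basis $1,B1,\dots,B^k1$ and applying the first identity in (2) gives

$$Cp_k=\frac{\ell}{b_k}\,y^k+\cdots. \tag{4}$$

The second identity in (2) gives

$$\langle Cp_k,y^j\rangle_Y=\langle p_k,A^j1\rangle_X=\begin{cases}0,&j<k,\\ c_k/\ell,&j=k.\end{cases} \tag{5}$$

Together, (4) and (5) imply $\|Cp_k\|_Y^2=c_k/b_k=\sigma_k^2$. This is zero exactly in the Jacobi case with $k>n$. In all other cases, $Cp_k$ is a polynomial of degree $k$ with positive leading coefficient that is orthogonal to all lower powers of $y$. Hence $Cp_k=\sigma_kq_k$.

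Finally, $\sigma_0=1$ and $\sigma_{k+1}^2\le(c/b)\,\sigma_k^2$ with $c/b<1$, which gives the assertions about the sequence $\sigma_k$. Since $\{p_k\}$ is an orthonormal basis and $C$ is bounded,

$$Cf=\sum_{k:\,\sigma_k>0}\sigma_k\langle f,p_k\rangle_X\,q_k\qquad\text{for all } f\in\mathcal{L}^2(\mathbb{P}_X).$$

Keeping only the terms with $k<m$ leaves an error of operator norm $\sigma_m\to0$. So $C$ is compact, and this is its SVD. $\blacksquare$

The squared singular values in the three cases are therefore

$$\Big(\frac{r}{r+\nu}\Big)^{k},\qquad \frac{1}{(\beta+1)^{k}},\qquad \prod_{j=0}^{k-1}\frac{n-j}{\alpha+\beta+n+j},$$

and $\rho_{\max}(X;Y)=\sqrt{c/b}$ in each. Because the nonzero singular values are distinct, the corresponding maximal correlation functions are exactly the pairs $\pm(p_k,q_k)$ with $k\ge1$.

## V. Conditional Moment Conditions

We now leave the three models and consider a general pair $(X,Y)$. The criterion below belongs to the theory of diagonal expansions developed in [Brown, 1958] and [Lancaster, 1975]. Versions of it appear in [Diaconis et al., 2008, Section 3] and [Szabłowski, 2026, Theorem 2.1]. We write the classical argument in matrix form, which gives both implications together.

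**Theorem 2** (Conditional Moment Conditions [Makur, n.d., Theorem 3])**.** *Suppose that $\mathcal{L}^2(\mathbb{P}_X)$ and $\mathcal{L}^2(\mathbb{P}_Y)$ are infinite dimensional, with orthonormal polynomial bases $\{p_k:k\in\mathbb{N}\}$ and $\{q_k:k\in\mathbb{N}\}$ indexed by degree. The following are equivalent:*

1) *For every $k\in\mathbb{N}$, $\mathbb{E}[X^k|Y]$ and $\mathbb{E}[Y^k|X]$ are polynomials of degree exactly $k$ in $Y$ and $X$, respectively.*
2) *After suitable changes of sign of the $q_k$, we have $Cp_k=\sigma_kq_k$ for all $k\in\mathbb{N}$, with $\sigma_k\in(0,1]$ and $\sigma_0=1$.*

*If these conditions hold and $C$ is compact, then $\sigma_k\to0$.*

*Proof.* Let $M_{jk}=\mathbb{E}[q_j(Y)p_k(X)]$, so that

$$Cp_k=\sum_jM_{jk}\,q_j,\qquad\qquad C^*q_j=\sum_kM_{jk}\,p_k.$$

The condition on $\mathbb{E}[X^k|Y]$ says that $C$ preserves the degree of every polynomial. Equivalently, $M$ is upper triangular with no zero on its diagonal. Likewise, the condition on $\mathbb{E}[Y^k|X]$ says that $M$ is lower triangular with no zero on its diagonal. Thus 1) holds if and only if $M$ is diagonal with every $M_{kk}\neq0$.

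This is 2), with $\sigma_k=|M_{kk}|$. Indeed, $|M_{kk}|\le1$ by the Cauchy–Schwarz inequality, and $|M_{00}|=1$. If $C$ is compact, then $\sigma_k=\|Cp_k\|_Y\to0$, because the orthonormal sequence $p_k$ tends weakly to zero. $\blacksquare$

## VI. Conclusion

The Gaussian–Gaussian, Poisson–gamma, and binomial–beta models share the two identities in (1), and these determine the action of $C$ on polynomials. The first yields $CB=yC$, which makes $Cp_k$ a polynomial of degree at most $k$. The second identifies the adjoint of $B$, which makes $Cp_k$ orthogonal to all lower powers. The leading coefficients of $B$ and its adjoint then give the singular values. In the Jacobi case, the decomposition terminates because the factor $c-j\varepsilon$ vanishes at $j=n$.

## Appendix A: Completeness of the Polynomials

Suppose that $\mathbb{E}[e^{\delta|Z|}]<\infty$ for some $\delta>0$, and let $f\in\mathcal{L}^2(\mathbb{P}_Z)$ be orthogonal to every polynomial. By the Cauchy–Schwarz inequality, $\mathbb{E}[|f(Z)|e^{\delta|Z|/2}]<\infty$. Hence $\varphi(t)=\mathbb{E}[f(Z)e^{itZ}]$ is holomorphic on the strip $|\operatorname{Im}t|<\delta/2$. All its derivatives at $0$ vanish, so $\varphi=0$. Uniqueness of the Fourier transform of the finite signed measure $f\,d\mathbb{P}_Z$ gives $f=0$ almost surely. Polynomials are therefore dense in $\mathcal{L}^2(\mathbb{P}_Z)$.
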